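# BIT COMPLEXITY OF HETEROGENEOUS FEDERATED OPTIMIZATION WITH ARBITRARY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated bilevel methods repeatedly solve a constrained lower-level problem, and existing analyses aim to show that the constraint does not slow this down. We show that the constraint set itself governs how much must be communicated. Let $e_j$ be the smallest error with which $j$ bits can describe a point of the set. We prove three results. (i) For every compact convex set, $\tilde O(k)$ bits per client suffice to minimize an average of convex Lipschitz losses to error $\tilde O((e_0+\dots+e_{k-1})/k)$, while every $k$-bit protocol has error $\Omega(e_{k+1})$. Thus, at every polynomial rate up to $1/k$, solving the problem costs the same as announcing its solution, up to logarithmic factors. Neither smoothness nor strong convexity is needed, and the losses may differ by arbitrarily large linear terms. (ii) Without any restriction on the rate, the bit complexity lies essentially between the metric entropy of the set and its square. (iii) Randomness is necessary for this robustness to heterogeneity. On the $\ell_1$ ball in $\mathbb R^d$, constant accuracy takes $\mathrm{polylog}(d)$ bits with randomness. Deterministic protocols need $\tilde\Theta(\sqrt d)$ bits with two clients, and $\Omega(d)$ bits per client with polynomially many.

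## 1 INTRODUCTION

In federated learning (FL), clients with different data train a common model by exchanging messages with a server. When training is the lower level of a bilevel program, it is repeated many times and can dominate the communication. Anonymous (2027) studies this setting with convex lower-level constraints. That paper's solver, a penalty variant of SCAFFOLD (Karimireddy et al., 2020), retains the unconstrained stochastic rate. However, every round carries full model vectors, and the bound grows with the size of the local gradients at the solution. This leaves a basic question: given the constraint set, how much communication does the problem require, and does heterogeneity matter?

We study the constrained federated problem

$$\min_{y\in Y}\ h(y):=\frac1m\sum_{i=1}^m h_i(y). \tag{CFL}$$

Here $Y\subset\mathbb R^d$ is a known compact convex set of diameter $D>0$, and the convex loss $h_i$ is known only to client $i$. For $j\ge0$, the *entropy number* $e_j$ is the smallest $r$ such that some subset of $Y$ with at most $2^j$ points is a Euclidean $r$-net of $Y$. Define

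$$\bar e_k:=\frac1k\sum_{j=0}^{k-1}e_j .$$

A server that already knew the solution could announce it to accuracy $e_k$ with $k$ bits. We show that the clients can find it to nearly the accuracy $\bar e_k$ on nearly the same budget.

**Key challenges.** *(i)* Round-optimal methods for nonsmooth losses need about $1/\varepsilon$ rounds. Compressing each message to the length of one solution therefore still loses a factor $1/\varepsilon$. *(ii)* Unbiased sparsification shortens the messages, but its noise limits the usual analysis to the rate $k^{-1/2}$. It also relies on a convenient family of atoms, which a general set may lack. *(iii)* Under heterogeneity, local gradients can be huge and nearly cancel. Compressing each to small relative error then says nothing about their sum.

**Approach and contributions.** Anonymous (2027) applies randomized smoothing and a shared random direction to the upper-level variable, and corrects drift with control variates. We apply the smoothing and the random direction *to the control variates*. The resulting dual function has a Hessian whose trace is controlled by a Gaussian width of the constraint set. This permits acceleration with one scalar per client per round.

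*(i) An entropy bound for every constraint set.* Theorem 3.1 bounds the optimal error between $e_{k+1}$ and $\bar e_k$, up to logarithmic factors in the error and the budget. The lower bound is a simple counting argument that applies to every protocol. The main work is to attain it.

*(ii) A quadratic bound at all rates.* Error close to $e_k$ is always attainable with $\tilde O(k^2)$ bits.

*(iii) The price of heterogeneity without randomness.* Theorem 3.5 gives an exponential separation between randomized and deterministic protocols on the $\ell_1$ ball, which is the constraint in the hyperparameter problem of Anonymous (2027).

**Table 1:** Guarantees with $B$ bits per client. Logarithms and problem constants are omitted, and one real number is counted as logarithmically many bits.

| Method | Losses | Guarantee |
|---|---|---|
| Cutting planes (Tsitsiklis and Luo, 1987) | convex | small error once $B\gtrsim d^2$ |
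| Round-optimal primal-dual (Scaman et al., 2018) | convex, Lipschitz | $d/B$ |
| Adaptive Penalty SCAFFOLD (Anonymous, 2027) | smooth, strongly convex, stochastic gradients | $d/B$ in squared distance, dependent on heterogeneity |
| **Algorithm 1** | convex, Lipschitz plus linear | $\bar e_B$ |
| Lower bound, all protocols | convex, Lipschitz | $e_{B+1}$ |

**Related work and gaps in the literature.** The closest work is that of Tsitsiklis and Luo (1987). On the cube, they place the bit complexity between $\tilde\Omega(d)$ and $\tilde O(d^2)$, and they obtain $\tilde\Theta(d)$ for well-conditioned losses. Later bounds for regression, linear programming and finite sums (Vempala et al., 2020; Ghadiri et al., 2024) are also expressed through dimension. Atomic sparsification (Wang et al., 2018) exploits a given decomposition of the messages. Yue et al. (2023) use shared random directions when the losses themselves have small Hessian trace. Davies et al. (2021) use modular quantization to remove the dependence on input norms in mean estimation.

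Recent work shows that small feasible sets reduce the number of gradient queries (Bullins et al., 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026). Each query there returns a full vector, so those results do not determine the number of bits.

Our proofs use several known ideas:

- accelerated random-direction methods (Nesterov and Spokoiny, 2017), analyzed by linear coupling (Allen-Zhu and Orecchia, 2017);
- the Hessian-trace bound for Gaussian smoothing (Abernethy et al., 2014);
- the dimension-halving iteration of Milman and Pisier (1987);
- the midpoint argument for approximately convex sets (Dilworth et al., 2000);
- Gaussian approximation of a vector in a weaker norm (Mathé, 1991).

The two-client deterministic protocol uses ball carving (Charikar et al., 1998). Deterministic lower bounds of a similar kind are known for data streams (Ganguly, 2009).

## 2 ALGORITHM OUTLINE

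**Assumption 2.1.** There are $m\ge2$ clients. Client $i$ holds a convex $G$-Lipschitz function $f_i:Y\to\mathbb R$ and a vector $b_i\in\mathbb R^d$, and its loss is $h_i=f_i+\langle b_i,\cdot\rangle$. The mean $\bar b=\frac1m\sum_i b_i$ satisfies $\|\bar b\|\le G$. The individual vectors $b_i$ are unrestricted.

**Definition 2.2.** In a *protocol*, each client exchanges bits with the server. All parties share a random seed and have unlimited local computation. A client's transcript determines who speaks next on its channel and when the exchange ends. The output $\hat y\in Y$ must be determined by each client's transcript and the seed. A protocol *uses $B$ bits* if every transcript has length at most $B$, so each client has at most $2^B$ possible transcripts per seed. We write $\mathrm{Err}(B)$ for the infimum, over such protocols, of the worst-case value of $\mathbb E\,h(\hat y)-\min_Yh$ under Assumption 2.1.

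**(I) Scheme for problem CFL.** Fix an $e_k$-net $P\subset Y$ with at most $2^k$ points. Lemma A.3 constructs a random linear map $\Phi:\mathbb R^d\to\mathbb R^{2k}$ and a diagonal matrix $A$, both independent of the losses. Points of $\operatorname{conv}P$ whose images under $\Phi$ are close are themselves close. The clients therefore only need to agree in $\mathbb R^{2k}$. They first remove the heterogeneous linear terms by a modular sum.

> **Algorithm 1** Entropy-adapted federated solver
>
> **Input:** $P,\Phi,A$ and a tolerance $\xi\in(0,1]$. Set $N_0=\lceil dk/\xi\rceil$ and $\tau=G\|\Phi\|_F/N_0$.
>
> 1. Client $i$ rounds $\Phi b_i/\tau$ to a nearest integer vector $n_i$ and sends $n_i \bmod 4mN_0$. The server recovers and broadcasts $\sum_i n_i$. Set $\theta=\frac\tau m\sum_i n_i$.
> 2. Client $i$ sets $\varphi_i(y)=f_i(y)+\langle\theta,\Phi y\rangle$. The clients run Algorithm 2 for $T=k$ rounds and obtain points $\tilde y_i$.
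> 3. Client $i$ sends a point of $P$ nearest to $\tilde y_i$. The server broadcasts a point $\hat y\in P$ nearest to the average of these points.

**(II) Scheme for the control variates.** Each client keeps a control variate $\lambda_i\in\mathbb R^q$, where $q=2k$, and these always sum to zero. The client computes a smoothed best response to $\lambda_i$ and reports one shared random measurement of it. With $g$ a standard Gaussian vector, define

$$R(u)=\max_{p,p'\in P}\langle Au,\Phi(p-p')\rangle,\qquad W=\mathbb E_g R(g),\qquad F=\|A^{-1}\|_F .$$

> **Algorithm 2** Accelerated control variates with scalar messages
>
> **Input:** $\eta=10GF/T$, $\gamma=\eta/(10W)$, $a_t=\gamma t/(12F^2)$, $N=qT$, and $v_i^0=z_i^0=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Client $i$ sets $\lambda_i^t=\frac{t-1}{t+1}v_i^{t-1}+\frac2{t+1}z_i^{t-1}$ and computes, with fixed tie-breaking,
> $$y_i^t=\mathbb E_g\Big[\arg\max_{p\in P}\{\langle\lambda_i^t+\eta Ag,\Phi p\rangle-\varphi_i(p)\}\Big].$$
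> 2. All parties draw $u^t\sim\mathcal N(0,I_q)$. They form a grid of $N+1$ equally spaced points from $\min_{p\in P}\langle Au^t,\Phi p\rangle$ to $\max_{p\in P}\langle Au^t,\Phi p\rangle$.
> 3. Client $i$ rounds $\langle Au^t,\Phi y_i^t\rangle$ without bias to an adjacent grid point $r_i^t$ and sends its index. The server broadcasts the sum of the indices.
> 4. Client $i$ sets $\sigma_i^t=r_i^t-\frac1m\sum_jr_j^t$ and updates
> $$v_i^t=\lambda_i^t-\gamma\sigma_i^tAu^t,\qquad z_i^t=z_i^{t-1}-a_t\sigma_i^tA^{-1}u^t.$$
>
> **Return** $\tilde y_i=\sum_ta_ty_i^t/\sum_ta_t$. If $W=0$, each client instead returns a minimizer of $\varphi_i$ on $P$.

**Remark 2.3.** These algorithms optimize communication volume only. They use many short rounds with all clients participating. They also assume exact knowledge of the local losses, and their local computation is not efficient in general.

## 3 CONVERGENCE ANALYSIS

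Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 3.1.** Let $Y\subset\mathbb R^d$ be any compact convex set, and let Assumption 2.1 hold. For all integers $B\ge0$ and $k\ge1$, the following statements hold.

(i) **[Lower bound]** $\mathrm{Err}(B)\ge G\,e_{B+1}/8$.

(ii) **[Error bound]** With $\Lambda=\log_2(mdk)$,

$$\mathrm{Err}(Ck\Lambda)\le CG\Lambda^4\,\bar e_k .$$

(iii) **[Quadratic bound]** For every $\xi\in(0,1]$, with $\Lambda=\log_2(mdk/\xi)$,

$$\mathrm{Err}(Ck^2\Lambda^2)\le CG\Lambda^3(e_k+\xi D).$$

*Proof sketch.* The full proof is in the appendix. Part (ii) has three steps.

*Step 1: From entropy to Gaussian width.* We replace $Y$ by $\operatorname{conv}P$ and split $\mathbb R^d$ into orthogonal blocks of doubling dimension. For $n\le k$, the block of dimension about $n$ has Gaussian width $\tilde O(\sqrt n\,e_{n-1})$. The larger blocks together have width $\tilde O(\sqrt k\,\bar e_k)$, so a random sketch reduces them to $k$ coordinates.

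*Step 2: From Gaussian width to scalar rounds.* Smoothing the control variates costs $\eta W$ in objective value and bounds the weighted Hessian trace by $W/\eta$. Acceleration gives error $O(\eta W+G^2WF^2/(\eta T^2))$, which is $O(GWF/T)$ for our choice of $\eta$.

*Step 3: Weighting the blocks.* Giving weight $\sqrt n$ to the block of dimension about $n$ makes $WF=\tilde O(e_0+\dots+e_{k-1})$ in expectation.

**Corollary 3.2 (Equivalence of rates).** Let $0<\alpha\le1$ and $M>0$.

(i) If $e_j\le M(j+1)^{-\alpha}$ for all $j\ge0$, then $\mathrm{Err}(B)\le GMB^{-\alpha}\operatorname{polylog}(mdB)$ for all $B\ge1$.

(ii) If $\mathrm{Err}(B)\le GM(B+1)^{-\alpha}$ for all $B\ge0$, then $e_j\le8Mj^{-\alpha}$ for all $j\ge1$.

**Corollary 3.3 (Lower-level solves).** Fix an upper-level variable $x$. Suppose that each $h_i(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex, and that $Y(x)$ is compact and convex with diameter $D$. Let $y(x)$ be the lower-level solution and $\Lambda=\log_2(mdk)$. Then $O(k\Lambda)$ bits per client yield $\hat y\in Y(x)$ with

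$$\mathbb E\|\hat y-y(x)\|^2\le\frac{CG\Lambda^4}{\mu}\,\bar e_k(Y(x)),$$

where $G$ is any known upper bound on $LD+\|\nabla_yh(x,y(x))\|$.

**Remark 3.4.** Corollary 3.3 provides the type of guarantee that the outer method of Anonymous (2027) requires from its solver. It involves only the gradient of the *average* loss at the solution. The local gradients there, which enter Theorem 3.1 of that paper through $G^*$, do not appear. Beyond its effect on $\bar e_k$, the model dimension enters only through logarithms.

The next theorem shows that deterministic protocols admit no comparable guarantee.

**Theorem 3.5.** Let $Y$ be the unit $\ell_1$ ball in $\mathbb R^d$, with $d\ge16$. Consider deterministic protocols for linear losses, that is, Assumption 2.1 with every $f_i=0$.

(i) **[Two clients]** Let $m=2$ and $d^{-1/2}\le\varepsilon\le1/4$. Error at most $G\varepsilon$ requires $\sqrt d/(18\varepsilon)$ bits, and $O(\sqrt{d\log d}/\varepsilon)$ bits suffice.

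(ii) **[Many clients]** Let $m\ge40000\,d^4$ be even. Error at most $G/16$ requires $3d/8$ bits per client.

**Remark 3.6.** *(i) Separation.* For $m=\Theta(d^4)$, Theorem 3.1 attains error $G/16$ on the same set with $\operatorname{polylog}(d)$ bits. *(ii) What remains open.* The average $\bar e_k$ cannot decay faster than $1/k$. When $e_k$ decays faster, Theorem 3.1 locates the complexity only up to a square. That regime includes the gap between $d$ and $d^2$ considered by Tsitsiklis and Luo (1987), which we do not close.

## 4 EXAMPLES

Table 2 combines Theorem 3.1(i)–(ii) with classical entropy estimates. See Schütt (1984) for $\ell_r$ balls, Hinrichs et al. (2017) for matrices, and van der Vaart and Wellner (1996) for monotone functions. Each entry is both an upper bound and a lower bound for all protocols.

**Table 2:** Optimal error with $B$ bits per client, up to logarithmic factors.

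| Constraint set | $\mathrm{Err}(B)/G$ | Range |
|---|---|---|
| Unit $\ell_r$ ball, $1\le r<2$ | $B^{1/2-1/r}$ | $1\le B\le d$ |
| Unit nuclear-norm ball in $\mathbb R^{n\times n}$ | $\sqrt{n/B}$ | $n\le B\le n^2$ |
| Ellipsoid with semi-axes $j^{-\alpha}$, $0<\alpha\le1$ | $B^{-\alpha}$ | $1\le B\le d$ |
| $\{0\le y_1\le\dots\le y_d\le d^{-1/2}\}$ | $1/B$ | $1\le B\le d$ |

With bounded heterogeneity, the rate $B^{-1/2}$ on a polytope with few vertices can also be obtained by sampling vertices in a dual subgradient method. The last row goes beyond that rate. There, $\tilde O(B)$ bits achieve the error guarantee that standard primal-dual methods obtain from $B$ full vectors.

## 5 CONCLUSION

For convex federated problems, the entropy of the constraint set determines the bit complexity at all polynomial rates up to $1/B$, and determines it up to a square in general. Nonsmoothness and unbounded linear heterogeneity are both allowed, although the latter requires randomness. The remaining questions are the exact complexity at faster rates and efficient implementations for structured sets.

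## A APPENDIX

### A.1 NOTATION AND PRELIMINARIES

The letter $g$ denotes a standard Gaussian vector, $\Pi_U$ the orthogonal projection onto a subspace $U$, and $\mathbf 1_j$ the $j$th coordinate vector. For a symmetric compact convex set $K$, let $\|\cdot\|_K$ be its gauge and set

$$\|u\|_K^*=\max_{y\in K}\langle u,y\rangle,\qquad w(K)=\mathbb E\|g\|_K^* .$$

Let $\rho_j(K)$ be the smallest radius of a cover of $K$ by $2^j$ Euclidean balls with arbitrary centers. Note that $e_k\le\bar e_k$ and $D\le2e_0\le2k\bar e_k$.

We use four standard facts.

**(F1) Maurey's lemma.** If $X$ lies in a ball of radius $r$, every point of $\operatorname{conv}X$ is within $r/\sqrt s$ of an average of $s$ points of $X$, with repetitions allowed.

**(F2) Gaussian comparison.** If $M_1M_1^\top\preceq M_2M_2^\top$, then $\mathbb E\,\nu(M_1g)\le\mathbb E\,\nu(M_2g)$ for every seminorm $\nu$. In particular, $\nu(u)\le\sqrt{\pi/2}\,\|u\|\,\mathbb E\,\nu(g)$.

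**(F3) The $\ell$-position** (Lewis, Figiel–Tomczak-Jaegermann and Pisier; see Pisier, 1989, Chapters 2–3). For every symmetric convex body $K\subset\mathbb R^n$, there is a positive definite matrix $M$ with

$$\mathbb E\|Mg\|_K^*\cdot\mathbb E\|M^{-1}g\|_K\le Cn\log(2n).$$

**(F4) Matrix deviation** (Vershynin, 2018, Theorem 9.1.1). If $S$ has $k$ rows and independent $\mathcal N(0,1/k)$ entries, then every symmetric compact convex set $K$ satisfies

$$\mathbb E\max_{y\in K}\big|\|Sy\|-\|y\|\big|\le Cw(K)/\sqrt k.$$

### A.2 GEOMETRY OF THE CONSTRAINT SET

Let $P\subset Y$ be an $e_k$-net with $|P|\le2^k$.

**Lemma A.1.** For integers $J,s\ge1$, the set $\operatorname{conv}P$ is covered by $2^{k(1+2s)}$ balls of radius $Je_k/\sqrt s+2^{-J/2}D$.

*Proof.* For $p,p'\in P$, the midpoint lies in $Y$. Hence $(p+p')/2=p''+x$ for some $p''\in P$ and $\|x\|\le e_k$. Fix one such $x$ for each pair, and let $X$ be the set of these vectors. Then $|X|\le2^{2k}$.

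By pairing its terms, an average of $2^J$ points of $P$ equals an average of $2^{J-1}$ points of $P$ plus an element of $\operatorname{conv}X$. By induction, it belongs to $P+J\operatorname{conv}X$. By (F1), every point of $\operatorname{conv}P$ is within $2^{-J/2}D$ of such an average. Again by (F1), $\operatorname{conv}X$ is covered by $2^{2ks}$ balls of radius $e_k/\sqrt s$. Combining these statements proves the lemma. □

**Lemma A.2.** Let $n$ be even, and let $K\subset\mathbb R^n$ be symmetric, compact and convex. Some subspace $U$ of dimension $n/2$ satisfies

$$w(\Pi_UK)\le C\sqrt n\log(2n)\,\rho_{8n}(K).$$

*Proof.* We may assume that $K$ has nonempty interior. Otherwise, add a small ball, let its radius tend to zero, and use compactness of the set of subspaces.

Take $M$ from (F3). Rescale it so that $n/2$ eigenvalues are at least one and the others are at most one. Let $U$ and $V$ be the corresponding spans of eigenvectors. By (F2),

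$$w(\Pi_UK)\le\mathbb E\|Mg\|_K^*,\qquad \mathbb E\|\Pi_Vg\|_K\le\mathbb E\|M^{-1}g\|_K .$$

Let $\vartheta$ be uniform on the unit sphere of $V$, and let $\mathbb B_V$ be the unit ball of $V$. The definition of $\rho_{8n}$, polar coordinates and Jensen's inequality give

$$2^{16}\rho_{8n}(K)\ge\Big(\frac{\operatorname{vol}(K\cap V)}{\operatorname{vol}\mathbb B_V}\Big)^{2/n}=\big(\mathbb E\|\vartheta\|_K^{-n/2}\big)^{2/n}\ge\frac1{\mathbb E\|\vartheta\|_K}\ge\frac{c\sqrt n}{\mathbb E\|\Pi_Vg\|_K}.$$

Thus $\mathbb E\|M^{-1}g\|_K\ge c\sqrt n/\rho_{8n}(K)$. Substituting this into (F3) completes the proof. □

**Lemma A.3.** Let $k$ be a power of two and $\xi\in(0,1]$. Put

$$K=\operatorname{conv}P-\operatorname{conv}P,\qquad \Lambda=\log_2(mdk/\xi),\qquad \delta=\Lambda^3(e_k+\xi D).$$

There are a random linear map $\Phi:\mathbb R^d\to\mathbb R^{2k}$ with $\mathbb E\|\Phi\|_F^2=d$ and a fixed positive diagonal matrix $A$ such that:

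(i) $\mathbb E\max_{y\in K}(\|y\|-\|\Phi y\|)\le C\delta$.

(ii) $\mathbb E\max_{y\in K}(\langle b,y\rangle-\langle\Phi b,\Phi y\rangle)\le C\delta\|b\|$ for every fixed $b$.

(iii) $\|A^{-1}\|_F\le C\sqrt\Lambda$ and $\mathbb E\,w(A\Phi K)\le Ck(\Lambda\bar e_k+\delta)$.

*Proof.* Embed $\mathbb R^d$ in $\mathbb R^{d'}$, where $d'$ is the least power of two that is at least $\max\{d,2k\}$. Start from $V_{d'}=\mathbb R^{d'}$. For $n=d',d'/2,\dots,2$, apply Lemma A.2 to $\Pi_{V_n}K$ inside $V_n$. Call the resulting subspace $U_n$, and let $V_{n/2}$ be its orthogonal complement in $V_n$. Finally, set $U_1=V_1$.

Projections do not increase covering radii, so

$$w(\Pi_{U_n}K)\le C\Lambda\sqrt n\,\rho_{8n}(K). \tag{1}$$

This also holds for $n=1$, where the projection is an interval. All sums over $n$ below range over powers of two.

*Small blocks.* Since $K\subset Y-Y$, we have $\rho_{8n}(K)\le2e_{n-1}$. Monotonicity of $e_j$ gives $\sum_{n\le k}ne_{n-1}\le2k\bar e_k$. Therefore

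$$\sum_{n\le k}\sqrt n\,w(\Pi_{U_n}K)\le C\Lambda k\bar e_k. \tag{2}$$

*Large blocks.* For $n\ge2k$, apply Lemma A.1 with $s=n/k$ and $J=\lceil\log_2(d'/\xi^2)\rceil\le C\Lambda$. The cover has at most $2^{4n}$ balls. Taking differences gives

$$\rho_{8n}(K)\le2Je_k\sqrt{k/n}+2\xi D/\sqrt{d'}.$$

Let $K_\infty=\Pi_{V_k^\perp}K$. Summing (1) over the at most $C\Lambda$ large blocks yields

$$w(K_\infty)\le C\sqrt k\,\delta. \tag{3}$$

*Construction.* Let $S:V_k^\perp\to\mathbb R^k$ have independent $\mathcal N(0,1/k)$ entries. Identify $V_k$ with $\mathbb R^k$ through an orthonormal basis adapted to its blocks, and set

$$\Phi y=(\Pi_{V_k}y,\ S\,\Pi_{V_k^\perp}y).$$

Let $A$ multiply $U_n$ by $\sqrt n$ for $n\le k$, and multiply the last $k$ coordinates by $\sqrt k$. Since $\mathbb E\|\Phi y\|^2=\|y\|^2$, the restriction of $\Phi$ to $\mathbb R^d$ satisfies $\mathbb E\|\Phi\|_F^2=d$.

(i) With $y_\infty=\Pi_{V_k^\perp}y$, we have $\|y\|-\|\Phi y\|\le\big|\|y_\infty\|-\|Sy_\infty\|\big|$. Apply (F4) and (3).

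(ii) The components in $V_k$ cancel. By homogeneity, it suffices to bound $\mathbb E\|S^\top Sb-b\|_{K_\infty}^*$ for a unit vector $b\in V_k^\perp$. Conditionally on $Sb$, the vector $S^\top Sb-b$ has the law of

$$(\|Sb\|^2-1)\,b+\frac{\|Sb\|}{\sqrt k}\,\Pi_{b^\perp}g .$$

We have $\mathbb E\big|\|Sb\|^2-1\big|\le\sqrt{2/k}$ and $\mathbb E\|Sb\|\le1$. By (F2), the required expectation is at most $(\sqrt\pi+1)w(K_\infty)/\sqrt k$. Now apply (3).

(iii) Each of the at most $C\Lambda$ blocks contributes at most one to $\|A^{-1}\|_F^2$. Moreover,

$$w(A\Phi K)\le\sum_{n\le k}\sqrt n\,w(\Pi_{U_n}K)+\sqrt k\,w(SK_\infty).$$

Given $g\in\mathbb R^k$, the vector $S^\top g$ is a standard Gaussian multiplied by $\|g\|/\sqrt k$. Hence $\mathbb E\,w(SK_\infty)\le w(K_\infty)$. Inequalities (2) and (3) finish the proof. □

### A.3 ANALYSIS OF ALGORITHM 2

In this section $\Phi$ is fixed, $W=w(A\Phi K)$, and the $\varphi_i$ are arbitrary convex functions on $\operatorname{conv}P$. Write $\bar\varphi=\frac1m\sum_i\varphi_i$. Let $p_i(\lambda)$ be the selected maximizer of $\langle\lambda,\Phi p\rangle-\varphi_i(p)$ over $P$. Define

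$$\psi_i(\lambda)=\mathbb E_g\max_{p\in P}\{\langle\lambda+\eta Ag,\Phi p\rangle-\varphi_i(p)\},\qquad y_i(\lambda)=\mathbb E_g\,p_i(\lambda+\eta Ag).$$

The function $\psi_i$ is convex and smooth, and $\nabla\psi_i(\lambda)=\Phi y_i(\lambda)$.

**Lemma A.4.** For all $\lambda,b\in\mathbb R^q$ and $u\sim\mathcal N(0,I_q)$:

(i) $\psi_i(\lambda)-\langle\nabla\psi_i(\lambda),\lambda\rangle\le\eta W-\varphi_i(y_i(\lambda))$.

(ii) $\mathbb E\,\psi_i(\lambda+\langle b,u\rangle Au)\le\psi_i(\lambda)+\langle A\nabla\psi_i(\lambda),b\rangle+5(W/\eta)\|b\|^2$.

*Proof.* Subtracting a fixed point of $P$ from $p_i$ does not change the following expectation, so

$$\mathbb E\langle Ag,\Phi p_i(\lambda+\eta Ag)\rangle\le W. \tag{4}$$

The left side of (i) equals $\eta$ times this expectation, minus $\mathbb E\,\varphi_i(p_i(\lambda+\eta Ag))$. Jensen's inequality proves (i).

For (ii), put $\kappa=W/\eta$ and

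$$\beta(x)=\psi_i(\lambda+Ax)-\psi_i(\lambda)-\langle\nabla\psi_i(\lambda),Ax\rangle .$$

By Gaussian integration by parts, the left side of (4) equals $\eta\operatorname{tr}(A\nabla^2\psi_i(\lambda)A)$. Since (4) holds at every $\lambda$, we have $\nabla^2\beta\succeq0$ and $\operatorname{tr}\nabla^2\beta\le\kappa$ everywhere. Consequently,

$$\beta(x)\le\tfrac\kappa2\|x\|^2,\qquad \mathbb E\,\beta(sg)\le\tfrac\kappa2s^2\quad(s\in\mathbb R). \tag{5}$$

The second bound follows from $\frac{d}{dt}\mathbb E\,\beta(\sqrt t\,g)=\frac12\mathbb E\operatorname{tr}\nabla^2\beta(\sqrt t\,g)$.

Assume $b\ne0$, and set $\omega=\langle b,u\rangle/\|b\|$. Let $\omega'$ be an independent standard normal variable. Then $u'=u+(\omega'-\omega)b/\|b\|$ is standard Gaussian and independent of $\omega$. Also,

$$\langle b,u\rangle u=\tfrac12\big[2\|b\|\omega u'\big]+\tfrac12\big[2\omega(\omega-\omega')b\big].$$

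Convexity and (5) give

$$\mathbb E\,\beta(\langle b,u\rangle u)\le\kappa\|b\|^2\big(\mathbb E\,\omega^2+\mathbb E[\omega^2(\omega-\omega')^2]\big)=5\kappa\|b\|^2 .$$

Since $\mathbb E[\langle b,u\rangle u]=b$, part (ii) follows. □

**Proposition A.5.** Algorithm 2 uses $O(T\log(mqT))$ bits per client. Its outputs lie in $\operatorname{conv}P$. With $\tilde y=\frac1m\sum_i\tilde y_i$, the quantity

$$\Gamma:=\frac1m\sum_i\Big[\varphi_i(\tilde y_i)+G\|\Phi(\tilde y_i-\tilde y)\|\Big]-\min_P\bar\varphi \tag{6}$$

satisfies $\mathbb E\,\Gamma\le44\,GWF/T$.

*Proof.* Every message is an integer between $0$ and $mN$, which gives the bit count. If $W=0$, then $\Phi$ is constant on $P$ and $\Gamma\le0$. Assume $W>0$.

For tuples indexed by clients, use the inner product $\frac1m\sum_i\langle\cdot_i,\cdot_i\rangle$ and its norm. Put $\Psi(\lambda)=\frac1m\sum_i\psi_i(\lambda_i)$ and

$$\Delta_i^t=\Phi\Big(y_i^t-\frac1m\sum_jy_j^t\Big),\qquad \hat\Delta_i^t=\sigma_i^tA^{-1}u^t,\qquad Q_t=\frac1m\sum_i\|A\Delta_i^t\|^2 .$$

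Each of the tuples $\lambda^t,v^t,z^t,\Delta^t$ sums to zero over the clients. Let $s_t=\sum_{j\le t}a_j=\gamma t(t+1)/(24F^2)$. Then

$$s_t\lambda^t=s_{t-1}v^{t-1}+a_tz^{t-1},\qquad 3F^2a_t^2\le\gamma s_t/2. \tag{7}$$

Write $\mathbb E_t$ for expectation conditional on the rounds before $t$.

*Step 1: Rounding.* We have $\sigma_i^t=\langle A\Delta_i^t,u^t\rangle+\zeta_i$. The errors $\zeta_i$ sum to zero, have mean zero given $u^t$ and the past, and satisfy $|\zeta_i|\le2R(u^t)/N$. By (F2), $R(u)^2\le2W^2\|u\|^2$.

*Step 2: Descent.* Apply Lemma A.4(ii) with $b=-\gamma A\Delta_i^t$ and average over $i$. Because $\sum_i\Delta_i^t=0$, the linear terms average to $-\gamma Q_t$. The quadratic terms average to $\gamma Q_t/2$.

It remains to include rounding. By the mean value theorem, it changes $\psi_i$ by $-\gamma\zeta_i\langle Au^t,\Phi y_i'\rangle$ for some $y_i'\in\operatorname{conv}P$. Since $\sum_i\zeta_i=0$, we may subtract a common point of $P$ from all $y_i'$. The average change is then at most $2\gamma R(u^t)^2/N$. Therefore

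$$\mathbb E_t\Psi(v^t)\le\Psi(\lambda^t)-\frac\gamma2Q_t+\frac{4\gamma W^2q}{N}. \tag{8}$$

*Step 3: Moments of the estimator.* We have $\mathbb E_t\hat\Delta^t=\Delta^t$. Gaussian fourth moments give

$$\mathbb E\big[\langle b,u\rangle^2\|A^{-1}u\|^2\big]\le3F^2\|b\|^2,\qquad \mathbb E\big[\|u\|^2\|A^{-1}u\|^2\big]\le3qF^2 .$$

Using Step 1 and (7), we obtain

$$a_t^2\,\mathbb E_t\|\hat\Delta^t\|^2\le3F^2a_t^2\Big(Q_t+\frac{8W^2q}{N^2}\Big)\le s_t\Big(\frac\gamma2Q_t+\frac{4\gamma W^2q}{N}\Big). \tag{9}$$

*Step 4: Lyapunov recursion.* Define $M^t=\sum_{j\le t}a_j(\hat\Delta^j-\Delta^j)$ and

$$\mathcal L_t=s_t\Psi(v^t)+\tfrac12\|z^t\|^2+\tfrac12\|M^t\|^2,\qquad \mathcal L_0=0 .$$

Convexity and (7) imply

$$s_t\Psi(\lambda^t)\le s_{t-1}\Psi(v^{t-1})+a_t\big[\Psi(\lambda^t)-\langle\Delta^t,\lambda^t\rangle\big]+a_t\langle\Delta^t,z^{t-1}\rangle .$$

The conditional expected increase of $\frac12\|z^t\|^2+\frac12\|M^t\|^2$ is at most

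$$-a_t\langle\Delta^t,z^{t-1}\rangle+a_t^2\,\mathbb E_t\|\hat\Delta^t\|^2 .$$

Combine these two estimates with (8), (9) and Lemma A.4(i). The terms containing $Q_t$ cancel, as do those containing $\langle\Delta^t,z^{t-1}\rangle$. Since $8\gamma W^2q/N\le\eta W/T$, we get

$$\mathbb E_t\mathcal L_t\le\mathcal L_{t-1}+a_t\Big[\eta W-\frac1m\sum_i\varphi_i(y_i^t)\Big]+\frac{s_T\,\eta W}{T}.$$

Summing over $t$ and using convexity of each $\varphi_i$ gives

$$\frac{\mathbb E\,\mathcal L_T}{s_T}\le2\eta W-\mathbb E\,\frac1m\sum_i\varphi_i(\tilde y_i). \tag{10}$$

*Step 5: Primal recovery.* For every $p\in P$, we have $\psi_i(v_i^T)\ge\langle v_i^T,\Phi p\rangle-\varphi_i(p)$. As $\sum_iv_i^T=0$, it follows that $\Psi(v^T)\ge-\min_P\bar\varphi$.

Let $\tilde\Delta_i=\Phi(\tilde y_i-\tilde y)$. Then $z^T+M^T=-s_T\tilde\Delta$, so

$$\frac{\mathcal L_T}{s_T}\ge-\min_P\bar\varphi+\frac{s_T}4\|\tilde\Delta\|^2\ge-\min_P\bar\varphi+\frac Gm\sum_i\|\tilde\Delta_i\|-\frac{G^2}{s_T}.$$

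Together with (10), this gives $\mathbb E\,\Gamma\le2\eta W+G^2/s_T\le(20+24)\,GWF/T$. □

### A.4 PROOF OF THEOREM 3.1 AND ITS COROLLARIES

**Part (i).** Put $r=e_{B+1}$. Greedy selection gives more than $2^{B+1}$ points of $Y$ at pairwise distance at least $r$. Choose one of them, $a$, uniformly at random. Set $h_1=0$ and $h_i(y)=G\|y-a\|$ for $i\ge2$. The error of any output $\hat y$ is at least $\frac G2\|\hat y-a\|$.

For a fixed seed, the first client's transcript allows at most $2^B$ outputs. Each is at distance less than $r/2$ from at most one selected point. Thus $\|\hat y-a\|\ge r/2$ with probability at least $1/2$, and the expected error is at least $Gr/8$.

**A common reduction for parts (ii) and (iii).** Rounding $k$ up to a power of two does not increase $e_k$ or $\bar e_k$, and it changes the other factors by constants. We may therefore use Lemma A.3 and its notation.

In line 1 of Algorithm 1, every coordinate of $\sum_in_i$ has absolute value at most $m(N_0+\frac12)<2mN_0$. The residues therefore determine the sum. Moreover, $\|\theta-\Phi\bar b\|\le\tau k$. For $y\in K$, this gives

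$$|\langle\theta-\Phi\bar b,\Phi y\rangle|\le\xi GD\,\|\Phi\|_F^2/d .$$

Define

$$\delta_1=\max_{y\in K}(\|y\|-\|\Phi y\|),\qquad \delta_2=\max_{y\in K}(\langle\bar b,y\rangle-\langle\theta,\Phi y\rangle).$$

Lemma A.3 implies $\mathbb E[G\delta_1+\delta_2]\le CG\delta$.

Let $\tilde y_i\in\operatorname{conv}P$ be any points supplied to line 3, let $\tilde y$ be their mean, and define $\Gamma$ by (6). For every $p\in P$,

$$f_i(\tilde y)\le f_i(\tilde y_i)+G\|\Phi(\tilde y_i-\tilde y)\|+G\delta_1,\qquad \langle\bar b,\tilde y-p\rangle\le\langle\theta,\Phi(\tilde y-p)\rangle+\delta_2 .$$

Averaging the first inequality and adding the second yields

$$h(\tilde y)-h(p)\le\Gamma+G\delta_1+\delta_2 .$$

The function $h$ is $2G$-Lipschitz, some $p\in P$ is within $e_k$ of a minimizer, and $\|\hat y-\tilde y\|\le2e_k$. Hence

$$\mathbb E\,h(\hat y)-\min_Yh\le\mathbb E\,\Gamma+CG\delta. \tag{11}$$

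Lines 1 and 3 use $O(k\Lambda)$ bits per client.

**Part (ii).** Take $\xi=1/k$. Then $\Lambda\le2\log_2(mdk)$ and $\delta\le3\Lambda^3\bar e_k$. Apply Proposition A.5 conditionally on $\Phi$, with $T=k$, and then apply Lemma A.3(iii). This gives

$$\mathbb E\,\Gamma\le CG\sqrt\Lambda\,(\Lambda\bar e_k+\delta)\le CG\Lambda^4\bar e_k .$$

Algorithm 2 uses $O(k\Lambda)$ bits, so (11) proves the claim.

**Part (iii).** Replace Algorithm 2 by the classical center-of-gravity method in $\mathbb R^q$. Define

$$H_i(z)=\min_{y\in\operatorname{conv}P}\{\varphi_i(y)+2G\|\Phi y-z\|\},\qquad \bar H=\frac1m\sum_iH_i .$$

These functions are convex and $2G$-Lipschitz. Fix $z_0\in\Phi P$, and let $\mathcal B$ be the ball of radius $r=\|\Phi\|_FD$ about $z_0$. It contains $\Phi P$, so $\min_{\mathcal B}\bar H\le\min_P\bar\varphi$. Put $\xi'=\xi/(2\sqrt d)$.

Start with the region $\mathcal B$. At its current centroid $z_t$, each client reports $H_i(z_t)-H_i(z_0)$ to accuracy $\xi'Gr$ and a subgradient to Euclidean accuracy $\xi'G$. The server broadcasts the sums. With $\hat g_t$ the mean reported subgradient, all parties retain the halfspace $\langle\hat g_t,z-z_t\rangle\le0$. They stop if $\hat g_t=0$, in which case $z_t$ is already $2\xi'Gr$-optimal. Each step costs $O(k\Lambda)$ bits.

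Let $z^*$ minimize $\bar H$ on $\mathcal B$. By Grünbaum's inequality, each cut retains at most a fraction $1-1/\mathrm e$ of the volume. Within $O(k\Lambda)$ steps, some point $z\in z^*+\xi'(\mathcal B-z^*)$ is therefore removed. At that step,

$$\bar H(z_t)\le\bar H(z)+2\xi'Gr\le\bar H(z^*)+6\xi'Gr .$$

The centroid $\hat z$ with the best reported value is thus $8\xi'Gr$-optimal. Let $\tilde y_i$ attain $H_i(\hat z)$. The triangle inequality gives

$$\frac1m\sum_i\|\Phi(\tilde y_i-\tilde y)\|\le\frac2m\sum_i\|\Phi\tilde y_i-\hat z\|,$$

so $\Gamma\le8\xi'Gr$. Hence $\mathbb E\,\Gamma\le4\xi GD$, and (11) completes the proof. □

**Proof of Corollary 3.2.** Under the hypothesis of (i), $\bar e_k\le Mk^{-\alpha}(1+\ln k)$. Apply Theorem 3.1(ii) with $k=\lfloor B/(C\log_2(mdB))\rfloor$. If this integer is zero, output any fixed point of $Y$. Its error is at most $2GD\le4GM$, which the logarithmic factor absorbs. Part (ii) follows directly from Theorem 3.1(i). □

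**Proof of Corollary 3.3.** Fix a public point $y_0\in Y(x)$. Set $b_i=\nabla_yh_i(x,y_0)$ and $f_i=h_i(x,\cdot)-\langle b_i,\cdot\rangle$. Then $f_i$ is $LD$-Lipschitz on $Y(x)$, and

$$\|\bar b\|\le\|\nabla_yh(x,y(x))\|+LD\le G.$$

Apply Theorem 3.1(ii) and the inequality $\frac\mu2\|\hat y-y(x)\|^2\le h(x,\hat y)-h(x,y(x))$. □

### A.5 PROOF OF THEOREM 3.5

Rescale so that $G=1$. The lower bounds use two observations.

First, deterministic protocols have the rectangle property. If each client's input is consistent with its transcript in a given execution, then the combined input produces that same execution.

Second, suppose one output has error at most $\varepsilon$ for both mean vectors $\bar b$ and $-\bar b$. The two errors sum to $2\|\bar b\|_\infty$, so

$$\|\bar b\|_\infty\le\varepsilon. \tag{12}$$

**Part (i), lower bound.** Put $\ell=\lfloor2\varepsilon\sqrt d\rfloor+2$, which is at most $\sqrt d$. For $a\in\{1,\dots,2\ell\}^d$, consider the input $(b_1,b_2)=(a,-a)/\sqrt d$. Some execution is shared by a set $X$ of at least $2^{-2B}(2\ell)^d$ vectors $a$.

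Let $a,a'\in X$ satisfy $\|a-a'\|\le2\sqrt d$. The inputs $(a,-a')/\sqrt d$ and $(a',-a)/\sqrt d$ are admissible and have the same output. By (12),

$$\|a-a'\|_\infty\le2\varepsilon\sqrt d<\ell-1 .$$

It follows that $X+\{0,1\}^d$ contains no pair $x,\ x+\ell\mathbf 1_j$. Such a pair would give $a'-a=\ell\mathbf 1_j+v$ with $a,a'\in X$ and $v\in\{-1,0,1\}^d$. This difference has Euclidean norm at most $2\sqrt d$ and a coordinate of size at least $\ell-1$, a contradiction.

Thus, in any subset of $X+\{0,1\}^d$, every run of consecutive lattice points in a coordinate direction has length at most $\ell$. Adding $\{0,\mathbf 1_j\}$ creates one new point per maximal run, so it multiplies the cardinality by at least $1+1/\ell$. Doing this to $X$ for $j=1,\dots,d$ gives

$$(1+1/\ell)^d\,|X|\le(2\ell+1)^d .$$

Therefore $2^{2B}\ge(1+\frac1{2\ell+1})^d\ge2^{d/(2\ell+1)}$, and

$$B\ge\frac{d}{8\varepsilon\sqrt d+10}\ge\frac{\sqrt d}{18\varepsilon}.$$

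**Part (i), upper bound.** Client 1 rounds $b_1$ to a nearest point $a\in d^{-1}\mathbb Z^d$. Then $\|a+b_2\|\le3$. Set $r=\varepsilon\sqrt{d/(8\ln(4d))}$. A coordinate of a uniform point in the ball of radius $r$ exceeds $t$ in absolute value with probability at most $2\exp(-dt^2/(2r^2))$. Hence at least half of that ball lies in $[-\varepsilon/2,\varepsilon/2]^d$.

Call a discrete set *good for $a$* if it contains a point $z$ with $\|z-a\|\le r$ and $\|z-a\|_\infty\le\varepsilon/2$, and contains no other point within distance $r+6$ of $a$. In a good set, $z$ is the unique point nearest to $-b_2$.

On the torus $(\mathbb R/4d\mathbb Z)^d$, a ball of radius $r+6$ does not overlap itself and has relative volume $v\le1/4$. Draw $n=\lfloor1/(2v)\rfloor$ independent uniform points and extend them periodically. The resulting set is good for a given $a$ with probability at least

$$n\cdot\frac v2\Big(\frac r{r+6}\Big)^d(1-v)^{n-1}\ge\frac{\exp(-6d/r)}{16}.$$

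There are $(4d^2)^d$ possible residues of $a$. By a union bound, some fixed list of $O(\exp(6d/r)\,d\log d)$ sets contains a good set for every $a$.

Client 1 names a good set, through the server, using $O(d/r+\log d)=O(\sqrt{d\log d}/\varepsilon)$ bits. Client 2 recovers $z$ and announces a vertex of $Y$ minimizing $\langle z+b_2,\cdot\rangle$. Its error is at most $\|z-b_1\|_\infty\le\varepsilon/2+1/(2d)\le\varepsilon$.

**Part (ii).** Let $L=12d^2$ and $\mathcal G=d^{-1/2}\{1,\dots,L\}^d$. Group the clients into $m/2$ pairs, and give pair $l$ the inputs $a_l,-a_l$ with $a_l\in\mathcal G$. There are at most $2^{mB}$ executions. By the rectangle property, one of them is shared by all tuples in a product $\prod_lX_l$ satisfying

$$\prod_{l=1}^{m/2}\frac{|X_l|}{L^d}\ge2^{-mB}. \tag{13}$$

Put $Z=\frac1m\sum_l(X_l-X_l)$ and $K=\operatorname{conv}Z$. By the rectangle property and (12), every $z\in Z$ with $\|z\|\le1$ satisfies $\|z\|_\infty\le1/16$.

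Sampling the summands independently shows that every point of $K$ is within $L/\sqrt m\le1/16$ of $Z$. Hence every $z\in K$ with $\|z\|\le1/2$ satisfies $\|z\|_\infty\le1/8$. By convex duality, for each $j$,

$$\min_u\Big\{\|u\|_K^*+\tfrac12\|\mathbf 1_j-u\|\Big\}=\max_{z\in K,\ \|z\|\le1/2}z_j\le\tfrac18 .$$

Let $u_j$ attain the minimum, and let $M$ be the matrix with rows $u_j$. Then $\|I-M\|_F^2\le d/16$, so at most $d/4$ singular values of $I-M$ exceed $1/2$. Consequently, at least $3d/4$ singular values of $M$ are at least $1/2$. Let $U$ be the span of their right singular vectors. Then $\|\Pi_Ux\|\le2\|Mx\|$ for all $x$.

We also have

$$\frac1m\sum_l\sum_j\max_{a,a'\in X_l}\langle u_j,a-a'\rangle=\sum_j\|u_j\|_K^*\le\frac d8 .$$

For at least three quarters of the $m/2$ indices $l$, the inner sum over $j$ is therefore at most $d$. For each such $l$, the set $\Pi_UX_l$ has diameter at most $2d$.

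Surround the points of such a set $X_l$ by disjoint grid cubes of side $d^{-1/2}$. Their union has diameter at most $L$, and its projection onto $U$ has diameter at most $3d$. It lies in a rectangular box with at least $d/2$ sides of length at most $3d$ and all other sides of length at most $L$. Comparing volumes gives

$$|X_l|\,d^{-d/2}\le(3d/L)^{d/2}L^d,\qquad\text{that is,}\qquad |X_l|/L^d\le2^{-d}.$$

This holds for at least $3m/8$ indices $l$. Substituting into (13) yields $B\ge3d/8$. □
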